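# SHARP BOUNDS ON THE GAIN OF KRIGING OVER ITS KERNEL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary process in the plane is observed with uncorrelated errors at $n$ evenly spread sites in a square. Near the origin, its covariance function is a polynomial plus $\theta_1|x|^2\log|x|+O(|x|^{2+\epsilon})$. For models of this kind, Stein (1991) obtained a Kelvin function kernel predictor with mean square error of order $n^{-1/2}$, and asked when it is asymptotically optimal among all linear predictors. This paper determines how much better a linear predictor can be. Stein's asymptotic error is a lower bound, throughout the class, for all linear predictors based on a window of radius $R_n$ if and only if $R_n=o(n^{-3/(12+4\epsilon)})$. When all observations are used, the kriging variance is at least of order $n^{-(3+\epsilon)/(3+2\epsilon)}$, and at least of order $n^{-(6+2\epsilon)/(9+4\epsilon)}$ under isotropy. Explicit covariance functions attain both orders, and also attain the corresponding bounds for every intermediate window. For $\epsilon<2$, the same exponents are attained by covariance functions that are real analytic away from the origin and have smooth positive spectral densities. Analogous results are proved for principal terms of every order $\alpha\ge2$.

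*Key words and phrases:* Thin plate spline, equivalent kernel, principal irregular term, screening effect, Wiener's inequality, Poisson summation.

## 1. Introduction

A working principle of geostatistics is that prediction from dense observations is governed by the behavior of the covariance function at the origin. Stein (1991), extending the equivalent kernel of Silverman (1984) to the thin plate spline, gave a precise version of this principle. Suppose a planar process has covariance function

$$K(x)=\theta_1\{b_0-b_1|x|^2+|x|^2\log|x|+O(|x|^{2+\epsilon})\}\quad\text{as }x\to0, \tag{1.1}$$

and is observed with errors of variance $\theta_0$ at $n$ sites that are locally close to uniform with density $p_0$. He showed that a Kelvin function kernel predictor has asymptotic mean square error

$$\{\pi\theta_0\theta_1/(8np_0)\}^{1/2}, \tag{1.2}$$

and that this cannot be improved within a class of exponentially decaying kernels. He left open the comparison with arbitrary linear predictors, and suggested that optimality among them would require smoothness of $K$ away from the origin.

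That suggestion rested on the triangular and spherical examples of Stein and Handcock (1989), in which $K$ is singular at a nonzero lag. Later positive results use information beyond the expansion at the origin. Stein (1999, Chapter 3) and Tang, Zhang and Banerjee (2021) treat noisy observations under power law and Matérn spectra, and Kleiber and Nychka (2015) develop equivalent kernels for kriging. Wang and Jing (2022) obtain error rates for scattered sites when the spectral density is bounded above and below by a power law. Stein (2002, 2011) studies the screening effect under regularity conditions on the spectral density. Kirchner and Bolin (2022) characterize uniform asymptotic optimality under a misspecified model in terms of covariance operators. To our knowledge, no previous work determines how small the kriging variance can be under (1.1) itself.

This paper answers that question for evenly spread sites. Under (1.1) alone, (1.2) is an asymptotic lower bound for every linear predictor that uses only sites within distance $o(n^{-3/(12+4\epsilon)})$ of the predictand. This radius exceeds the bandwidth $n^{-1/4}$ by a power of $n$. For $\epsilon\le2$ it is best possible, and beyond it kriging can gain a power of $n$, whose exact value we find both with and without isotropy. The same is true for $\epsilon>2$ if polynomial terms of higher degree are allowed in (1.1). As $\epsilon\to0$, the exponent of the smallest kriging variance tends to the parametric value $1$, and to $2/3$ under isotropy. For $\epsilon<2$, even real analyticity of $K$ away from the origin leaves these exponents unchanged.

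Two classical ideas are used. The lower bounds rest on Wiener's inequality, by which the mean square of a positive definite function is controlled by its mean square near the origin (Shapiro (1975), Gorbachev and Tikhonov (2016)). We prove the form needed, together with a stronger form for radial functions. The examples are planar relatives of Riemann's series $\sum k^{-2}\sin k^2x$, whose local expansions are obtained by Poisson summation (Smith (1972), Duistermaat (1991)).

Section 2 defines the class of covariance functions and the rates. Section 3 gives the lower bounds and the examples for a continuous version of the problem. Section 4 transfers them to discrete observations and contains the main result, Proposition 4.1. Section 5 discusses the thin plate case. The local expansions of the examples are verified in the appendix.

## 2. Covariance functions with a given principal term

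Let $z(\cdot)$ be a real stationary process on $\mathbb R^2$ with mean zero and continuous covariance function $K(x)=\int e^{i\omega\cdot x}dF(\omega)$. The observations are

$$y(x_j)=z(x_j)+e_j,\qquad j=1,\dots,n,$$

where the $e_j$ have mean zero and variance $\theta_0>0$, and are uncorrelated with each other and with $z(\cdot)$. Put $D_R=[-R,R)^2$. All sites lie in $D_1$. Let $\sigma_n^2(R)$ be the least mean square error of a linear predictor of $z(0)$ based on the sites in $D_R$.

Write $\hat w(\omega)=\int e^{-i\omega\cdot x}w(x)dx$. Fix $\alpha\ge1$ and $c_0>0$, and let

$$f_0(\omega)=c_0|\omega|^{-\alpha-2}.$$

Let $G$ be the generalized covariance function with spectral density $f_0$. That is, $G$ is the multiple of $|x|^\alpha$, or of $|x|^\alpha\log|x|$ when $\alpha$ is an even integer, whose Fourier transform equals $(2\pi)^2f_0$ away from the origin (Gel'fand and Shilov (1964), Matheron (1973)). The thin plate case $G(x)=\theta_1|x|^2\log|x|$ corresponds to $\alpha=2$ and $c_0=2\theta_1/\pi$.

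For $\epsilon>0$, let $\mathcal K_\epsilon$ be the class of covariance functions of the form

$$K=P+G+r,\qquad P\text{ a polynomial},\qquad r(x)=O(|x|^{\alpha+\epsilon})\ \text{ as }x\to0. \tag{2.1}$$

We may take $\deg P<\alpha+\epsilon$. Since $K$ is bounded, it then follows that $|r(x)|\le C|x|^{\alpha+\epsilon}$ on the whole plane.

In the thin plate case, (1.1) implies (2.1). Conversely, all of our examples are invariant under rotation through a right angle. For them, $P$ has no odd terms and its quadratic part is a multiple of $|x|^2$. They therefore satisfy (1.1), with $\min(\epsilon,2)$ in place of $\epsilon$.

The rates depend on $\epsilon$ through $\kappa=\epsilon/(\alpha+\epsilon+1)$, which satisfies

$$(1-\kappa)(\alpha+\epsilon+1)=\alpha+1,\qquad(1-\kappa)(\alpha+\epsilon)=\alpha+\kappa. \tag{2.2}$$

The index $q=2$ will refer to general covariance functions and $q=1$ to isotropic ones. Define

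$$R_*(t)=t^{-(1-\kappa)/(\alpha+2)},\qquad\gamma_q=\frac{\alpha}{\alpha+2-q(1-\kappa)},$$

and

$$v_q(t,R)=\min\{t^{-\alpha/(\alpha+2)},(tR^q)^{-\gamma_q}\}=t^{-\alpha/(\alpha+2)}\max\{1,R/R_*(t)\}^{-q\gamma_q}. \tag{2.3}$$

Equivalently, $v_q(t,R)=\lambda^{-\alpha}$, where $\lambda$ is the solution of

$$\lambda^{\alpha+2}=t\max(1,R\lambda^{1-\kappa})^q. \tag{2.4}$$

Positive constants $c$ and $C$ may depend on the model and on fixed auxiliary functions, but never on $n$, $t$, $R$ or $\lambda$. We write $A\asymp B$ if $cB\le A\le CB$.

For a function $a$ of frequency, put

$$g_a(x)=\int e^{i\omega\cdot x}a\,dF,\qquad h_a(x)=\int e^{i\omega\cdot x}af_0\,d\omega,\qquad\|a\|_F^2=\int|a|^2dF.$$

Suppose $K\in\mathcal K_\epsilon$ and $a=\hat\psi\in C_c^\infty(\mathbb R^2\setminus\{0\})$. Then $\psi*K=g_a$, $\psi*G=h_a$ and $\psi*P=0$, so

$$|g_a(x)-h_a(x)|\le C\int|\psi(u)|\,|x-u|^{\alpha+\epsilon}du. \tag{2.5}$$

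Applying this to $a_\lambda(\omega)=a(\omega/\lambda)$, with $a$ fixed, gives

$$|g_{a_\lambda}(x)-\lambda^{-\alpha}h_a(\lambda x)|\le C(|x|+\lambda^{-1})^{\alpha+\epsilon}. \tag{2.6}$$

Taking $x=0$ and $a\ge0$ equal to one on $1\le|\omega|\le2$, and summing over dyadic annuli, we obtain

$$F\{|\omega|\ge\lambda\}\le C\lambda^{-\alpha}. \tag{2.7}$$

## 3. The continuous kriging problem

For a finite measure $\nu$ on the plane, define

$$V(\nu)=\inf_{w\in L^2(\nu)}\left[E\Big\{z(0)-\int wz\,d\nu\Big\}^2+\int w^2d\nu\right].$$

If $\nu$ places mass $1/\theta_0$ at each site in $D_R$, then $V(\nu)=\sigma_n^2(R)$. If $\nu$ is $t$ times Lebesgue measure on $D_R$, we write $V(t,R)$. This is the kriging variance when $z(\cdot)$ is observed on $D_R$ in white noise of intensity $1/t$, and

$$V(t,R)=\inf_{w\in L^2(D_R)}\left\{\int|1-\hat w|^2dF+t^{-1}\int w^2dx\right\}. \tag{3.1}$$

There is also a standard dual formula. Let $\mathcal Z$ be the closed real linear span of the process. Then $V(\nu)$ is the squared distance in $\mathcal Z\oplus L^2(\nu)$ from $(z(0),0)$ to the subspace of pairs $(\int wz\,d\nu,w)$. The orthogonal complement of this subspace consists of the pairs $(Y,-E\{Yz(\cdot)\})$ with $Y\in\mathcal Z$. Projecting onto the complement and using the spectral representation of $Y$ gives

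$$V(\nu)=\sup_a\left\{2g_a(0)-\|a\|_F^2-\int g_a^2d\nu\right\}=\sup_{a\ne0}\frac{g_a(0)^2}{\|a\|_F^2+\int g_a^2d\nu}. \tag{3.2}$$

Here $a$ ranges over the elements of $L^2(F)$ with $a(-\omega)=\overline{a(\omega)}$. In particular, $V(\nu)$ decreases as $\nu$ increases, and $V(b\nu)\asymp V(\nu)$ for fixed $b>0$.

Our benchmark is the error of the optimal kernel for the density $f_0$ on the whole plane,

$$V_0(t)=\int\frac{f_0(\omega)}{1+(2\pi)^2tf_0(\omega)}d\omega=V_0(1)\,t^{-\alpha/(\alpha+2)}.$$

In the thin plate case this kernel is the Kelvin kernel, and $V_0(t)=\{\pi\theta_1/(8t)\}^{1/2}$.

**PROPOSITION 3.1.** *Suppose $K\in\mathcal K_\epsilon$. Let $q=2$, or let $q=1$ and suppose that $K$ is isotropic.*

(a) *If $t\to\infty$ and $R/R_*(t)\to0$, then $\liminf V(t,R)/V_0(t)\ge1$.*

(b) *For all sufficiently large $t$ and all $0<R\le1$, $V(t,R)\ge c\,v_q(t,R)$.*

(c) *If $K$ is infinitely differentiable away from the origin, then $t^{\gamma_q}V(t,1)\to\infty$.*

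PROOF. Fix a real radial $a\in C_c^\infty(\mathbb R^2\setminus\{0\})$ and put $g=g_{a_\lambda}$. By (2.6), applied to $a$ and to $a^2$, as $\lambda\to\infty$,

$$\lambda^\alpha g(0)\to\int af_0,\qquad\lambda^\alpha\|a_\lambda\|_F^2\to\int a^2f_0. \tag{3.3}$$

For (a), take $\lambda=t^{1/(\alpha+2)}$, so that $R+\lambda^{-1}=o(\lambda^{\kappa-1})$. By (2.6), Plancherel's theorem and (2.2),

$$\|g\|_{L^2(D_R)}\le\lambda^{-\alpha-1}\|h_a\|_2+C(R+\lambda^{-1})^{\alpha+\epsilon+1}=\lambda^{-\alpha-1}\{2\pi\|af_0\|_2+o(1)\}.$$

Hence (3.2) and (3.3) give

$$\liminf\lambda^\alpha V(t,R)\ge\int\{2af_0-a^2f_0-(2\pi)^2a^2f_0^2\}d\omega.$$

Let $a$ increase to $\{1+(2\pi)^2f_0\}^{-1}$ through smooth truncations. The right-hand side tends to $V_0(1)$, which proves (a).

For (b), define $\lambda$ by (2.4). Take $a\ge0$, not identically zero, and supported in $1\le|\omega|\le2$. Let $F_\lambda$ be the positive measure $a_\lambda F$, and put

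$$I(s)=\int g(x)^2e^{-|x|^2/(2s^2)}dx=2\pi s^2\iint e^{-s^2|\omega-\xi|^2/2}dF_\lambda(\omega)dF_\lambda(\xi). \tag{3.4}$$

At the radius $\rho=\lambda^{\kappa-1}\ge\lambda^{-1}$, (2.6) and (2.2) give

$$I(\rho)\le C\lambda^{-2\alpha-2}+C\rho^{2(\alpha+\epsilon+1)}\le C\lambda^{-2\alpha-2}. \tag{3.5}$$

At larger radii we use the positivity of $F_\lambda$ in place of (2.6). We claim that

$$I(R)\le C\max(1,R/\rho)^qI(\rho). \tag{3.6}$$

For $R\le\rho$ this holds because $I$ is increasing. For $R>\rho$ and $q=2$ it holds because, by (3.4), $I(s)/s^2$ is nonincreasing.

If $K$ is isotropic, then $F_\lambda$ is rotation invariant. Write

$$|\omega-\xi|^2=(|\omega|-|\xi|)^2+4|\omega||\xi|\sin^2(\vartheta/2),$$

where $\vartheta$ is the angle between $\omega$ and $\xi$. For $s\ge\lambda^{-1}$ and $|\omega|,|\xi|\in[\lambda,2\lambda]$, the average over $\vartheta$ of $\exp\{-2s^2|\omega||\xi|\sin^2(\vartheta/2)\}$ is $\asymp(s\lambda)^{-1}$. Thus

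$$I(s)\asymp\frac s\lambda\iint e^{-s^2(|\omega|-|\xi|)^2/2}dF_\lambda(\omega)dF_\lambda(\xi).$$

The double integral is nonincreasing in $s$, which gives (3.6) with $q=1$.

Combining (3.5), (3.6) and (2.4),

$$t\int_{D_R}g^2\le CtI(R)\le Ct\max(1,R\lambda^{1-\kappa})^q\lambda^{-2\alpha-2}=C\lambda^{-\alpha}.$$

By (3.3), the ratio in (3.2) is therefore at least $c\lambda^{-\alpha}$. This proves (b).

For (c), fix $R\in(0,1)$ and use the same $\lambda$ and $g$. The function $g$ is the convolution of $K$ with $\lambda^2\psi(\lambda\,\cdot)$, where $\psi$ is a Schwartz function all of whose moments vanish. Since $K$ is bounded, and smooth away from the origin, Taylor's theorem gives $g=O(\lambda^{-M})$ uniformly on $D_1\setminus D_R$, for every $M$. As $t\le\lambda^{\alpha+2}$, this region contributes negligibly to (3.2). So for large $t$,

$$V(t,1)\ge c\,v_q(t,R)=cR^{-q\gamma_q}t^{-\gamma_q},$$

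with $c$ independent of $R$. Now let $R\to0$. □

The proof indicates where to look for extremal examples. At frequencies of order $\lambda$, it used (2.1) only at lags up to about $\lambda^{\kappa-1}$, and such lags do not resolve the spectrum on scales finer than $\lambda^{1-\kappa}$. We therefore collect the mass of $f_0$ on circles, or on points, with this spacing.

Put $\beta=1/\kappa>1$. The isotropic example is

$$K^{(1)}(x)=2\pi c_0\beta\sum_{k=1}^\infty k^{-1-\alpha\beta}J_0(k^\beta|x|), \tag{3.7}$$

where $J_0$ is the Bessel function of order zero.

For the general example, identify $\mathbb R^2$ with $\mathbb C$ and use principal values of powers. Let $Q$ be rotation through a right angle, and let $\Lambda$ be the set of nonzero $k\in\mathbb Z^2$ with $|\arg k|<\pi/(2\beta)$. Choose $\zeta\ge0$ in $C_c^\infty(-\pi/2,\pi/2)$ with $\sum_{l\in\mathbb Z}\zeta(s+l\pi/2)=1$, and set

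$$K^{(2)}(x)=c_0\beta^2\sum_{l=0}^3\sum_{k\in\Lambda}\zeta(\beta\arg k)\,|k|^{-2-\alpha\beta}\exp(ix\cdot Q^lk^\beta). \tag{3.8}$$

Both functions are transforms of finite symmetric positive measures, so both are covariance functions.

We also define smoothed versions. Let $\varphi$ be a strictly positive radial Schwartz probability density whose characteristic function $\tau$ vanishes outside the unit disk. Such a density is obtained by averaging dilates of the squared transform of a radial bump function. For $j\ge0$, let

$$\varphi_j(\omega)=Z_j^{-1}(j+1)^{-2}\varphi\{\omega/(j+1)\}\exp(-2^{-j-1}|\omega|^2),$$

where $Z_j$ makes $\varphi_j$ a probability density. Since $(j+1)^22^{-j}$ is bounded, $\inf Z_j>0$. Choose $\chi\ge0$ in $C_c^\infty(1/2,2)$ with $\sum_{j\ge0}\chi(2^{-j}s)=1$ for $s\ge1$. With $F$ the spectral measure of $K^{(q)}$, put $F_j=\chi(2^{-j}|\omega|)F$. Let $\tilde K^{(q)}$ be the covariance function with spectral density

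$$\sum_{j\ge0}F_j*\varphi_j. \tag{3.9}$$

This density is positive and infinitely differentiable, since the derivatives of $\varphi_j$ of each order are bounded uniformly in $j$. It has the same rotational symmetries as $F$.

**PROPOSITION 3.2.** *Let $q=1$ or $2$, $t\ge1$ and $t^{-1/(\alpha+2)}\le R\le1$.*

(a) *$K^{(q)}\in\mathcal K_\epsilon$, and under $K^{(q)}$, $V(t,R)\le Cv_q(t,R)$.*

(b) *If $\epsilon<2$, then $\tilde K^{(q)}$ belongs to $\mathcal K_\epsilon$ and is real analytic away from the origin. Under $\tilde K^{(q)}$, $V(t,R)\le C_\eta t^\eta v_q(t,R)$ for every $\eta>0$.*

PROOF. Membership in $\mathcal K_\epsilon$ and analyticity are proved in the appendix. Here we construct weight functions for (3.1).

First take an ordinary kernel. Let $w_0$ be bounded and supported in $D_1$, with integral one and vanishing moments of orders $1,\dots,m-1$, where $2m>\alpha$. Put $w(x)=s^2w_0(sx)$ with $s=t^{1/(\alpha+2)}$. Then $|1-\hat w(\omega)|\le C\min(1,|\omega/s|^m)$, and (2.7) gives

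$$V(t,R)\le Ct^{-\alpha/(\alpha+2)}. \tag{3.10}$$

Define $\lambda$ by (2.4), and put $B=R\lambda^{1-\kappa}$. If $B$ is at most a fixed constant $B_0$, then (3.10) proves both bounds. We may thus assume $B>B_0\ge1$. In that case

$$t^{-1}\lambda^2B^{-q}=\lambda^{-\alpha}=v_q(t,R),\qquad R^{-1}\le\lambda. \tag{3.11}$$

For a bounded symmetric set $U$ of area $|U|$, put

$$W_U(\omega)=\int_U(R/5)^2\varphi\{R(\omega-\xi)/5\}d\xi.$$

Then $0\le W_U\le1$, $\int W_U=|U|$, and $W_U$ is the transform of a real function supported in $|x|\le R/5$. Moreover, for every $M$,

$$1-W_U(\omega)\le C_M(Rs)^{-M}\quad\text{if $U$ contains the disk of radius $s$ about $\omega$.} \tag{3.12}$$

To prove (a), we pass all the low frequencies and then interpolate at the individual points or circles of the spectrum. Let $\mu=\lambda/B=\lambda^\kappa/R\ge1$, and let $U$ be the disk $|\omega|\le2\mu$. Then

$$\int W_U\le C\lambda^2B^{-q},\qquad1-W_U(\omega)\le C_M\lambda^{-\kappa M}\quad(|\omega|\le\mu). \tag{3.13}$$

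Define a finite set $\Xi\subset\mathbb R^q$ as follows. For $q=2$ it consists of the points $k^\beta$, $k\in\Lambda$, with modulus in $(\mu,\lambda]$. For $q=1$ it consists of the numbers $\pm k^\beta$, $k\ge1$, with modulus in the same interval. In either case $\Xi$ has at most $C\lambda^{q\kappa}$ elements.

Distinct points $\xi,\xi'\in\Xi$ satisfy $|\xi-\xi'|\ge\mu^{1-\kappa}/2$. This is clear if $|\xi-\xi'|>|\xi|/2$. Otherwise, bounding the derivative of the inverse power map along the segment joining them gives

$$1\le|k-k'|\le\kappa(|\xi|/2)^{\kappa-1}|\xi-\xi'|,$$

which again implies the claim. Hence the points of $R\Xi$ are separated by at least $R\mu^{1-\kappa}/2=B^\kappa/2$.

Let $\Psi$ be a real even Schwartz function on $\mathbb R^q$ with $\Psi(0)=1$, whose transform is supported in the ball of radius $1/5$. If $B_0$ is large enough, the matrix $[\Psi\{R(\xi-\xi')\}]_{\xi,\xi'\in\Xi}$ has off-diagonal absolute row sums at most $1/2$, as in the classical theory of separated frequencies (Ingham (1936)). So there are unique coefficients $c_\xi$, with $|c_\xi|\le2$, for which

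$$W(u)=\sum_{\xi\in\Xi}c_\xi\Psi\{R(u-\xi)\}$$

equals one on $\Xi$. By separation, $|W|\le C$.

For $q=2$, define $w$ by

$$1-\hat w(\omega)=\{1-W_U(\omega)\}\prod_{l=0}^3\{1-W(Q^l\omega)\}.$$

Here $\int|W|\le C\lambda^{2\kappa}R^{-2}=C\lambda^2B^{-2}$.

For $q=1$, $W$ is even by uniqueness, and we define $w$ by

$$1-\hat w(\omega)=\{1-W_U(\omega)\}\{1-W(|\omega|)\}.$$

Here

$$\int_{\mathbb R^2}|W(|\omega|)|d\omega\le C\lambda^\kappa(\lambda R^{-1}+R^{-2})\le C\lambda^2B^{-1}.$$

The function $W(|\omega|)$ is a superposition of the functions $\cos(s|\omega|)$ with $|s|\le R/5$. By the finite propagation speed of the wave equation, its inverse transform is supported in $|x|\le R/5$.

In both cases $\hat w$ is real, even and bounded. It is a signed sum of products of at most five bounded functions, each with inverse transform supported in $|x|\le R/5$. Thus $w$ is real and supported in $|x|\le R$, and

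$$\int w^2\le C\int|\hat w|\le C\lambda^2B^{-q}.$$

Furthermore, $1-\hat w$ vanishes on the part of the support of $F$ in $\mu<|\omega|\le\lambda$. By (3.13) with $M$ large, and by (2.7),

$$\int|1-\hat w|^2dF\le C\lambda^{-\alpha}.$$

Now (3.1) and (3.11) prove (a).

To prove (b), fix $\delta>0$. Let $\Sigma$ be the part of the support of $F$ in $|\omega|\le2\lambda$, where $F$ still denotes the spectral measure of $K^{(q)}$. Let $U$ be the set of points within $2\lambda^\delta/R$ of $\Sigma$, and take $\hat w=W_U$. Counting disks or annuli as above gives

$$\int w^2\le|U|\le C\lambda^{2+2\delta}B^{-q}.$$

By (3.12), $1-\hat w=O(\lambda^{-M})$ within $\lambda^\delta/R$ of $\Sigma$, for every $M$. Outside that neighborhood, the terms of (3.9) with $2^j\le\lambda$ have total mass at most

$$C\int_{|\omega|>\lambda^\delta/(1+\log_2\lambda)}\varphi(\omega)d\omega=O(\lambda^{-M}).$$

The terms with $2^j>\lambda$ have total mass $O(\lambda^{-\alpha})$, by (2.7). Hence $V(t,R)\le C_\delta\lambda^{2\delta-\alpha}$. Since (2.4) implies $\lambda\le t$, taking $\delta=\eta/2$ completes the proof. □

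## 4. Bounds for the optimal predictor

We return to discrete observations. Let $p$ be a probability density on $D_1$ that is continuous and positive on its closure, and put $p_0=p(0)$. The sites, which may depend on $n$, are called *evenly spread* if, for every $\delta\in(0,1/2)$,

$$\sup_S\left|\frac{\#\{j:x_j\in S\}}{n\int_Sp}-1\right|\to0. \tag{4.1}$$

The supremum is over half-open squares $S\subset D_1$ with sides parallel to the axes and of length at least $n^{\delta-1/2}$. Square grids satisfy (4.1) with constant $p$. Independent samples from $p$ satisfy it almost surely: approximate each $S$ from inside and outside by rectangles on a grid of mesh $1/n$, and apply Bernstein's inequality and the Borel–Cantelli lemma.

Put $\sigma_{0,n}^2=V_0(np_0/\theta_0)$. In the thin plate case this is exactly (1.2).

**PROPOSITION 4.1.** *Suppose $\alpha\ge2$, $\epsilon>0$ and the sites satisfy* (4.1).

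(a) *Let $0<R_n\le1$. Then*

$$\liminf\sigma_n^2(R_n)/\sigma_{0,n}^2\ge1\quad\text{for every }K\in\mathcal K_\epsilon$$

*if and only if $R_n/R_*(n)\to0$. When this condition fails, the lower limit can be made arbitrarily small by the choice of an isotropic $K\in\mathcal K_\epsilon$.*

(b) *For large $n$, uniformly in $n^{-1/(\alpha+2)}\le R\le1$, every $K\in\mathcal K_\epsilon$ satisfies $\sigma_n^2(R)\ge c\,v_2(n,R)$, and every isotropic $K\in\mathcal K_\epsilon$ satisfies $\sigma_n^2(R)\ge c\,v_1(n,R)$. Both bounds are attained: under $K^{(q)}$,*

$$\sigma_n^2(R)\asymp v_q(n,R).$$

(c) *If $\epsilon<2$, then under $\tilde K^{(q)}$, which is real analytic away from the origin and has a smooth positive spectral density,*

$$\sigma_n^2(1)=n^{-\gamma_q+o(1)}.$$

*The $o(1)$ cannot be dropped. If $K\in\mathcal K_\epsilon$ is infinitely differentiable away from the origin, and is isotropic when $q=1$, then $n^{\gamma_q}\sigma_n^2(1)\to\infty$.*

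PROOF. Let $\nu_n$ place mass $1/\theta_0$ at each site in $D_R$, and let $\bar\nu_n$ have density $np/\theta_0$ on $D_R$. The main step is to show that, for every $K\in\mathcal K_\epsilon$,

$$\sigma_n^2(R)=V(\nu_n)=\{1+o(1)\}V(\bar\nu_n), \tag{4.2}$$

uniformly in $n^{-1/(\alpha+2)}\le R\le1$. We compare sums with integrals through a Sobolev norm, as is usual for smoothing splines (Utreras (1988)). The necessary smoothness must first be deduced from (2.1).

Let $b\ge0$ be a smooth function of compact support that equals one on the disk of radius 2. For large $|\xi|$, apply (2.5) at $x=0$ to $a(\omega)=b\{(\omega-\xi)/\Delta\}$, where $\Delta=|\xi|^{1-\kappa}$. By (2.2),

$$F\{|\omega-\xi|\le1\}\le C\Delta^2|\xi|^{-\alpha-2}+C\Delta^{-\alpha-\epsilon}\le C|\xi|^{-\alpha-\kappa}.$$

Put $s=1+\kappa/2$. Since $\alpha\ge2$ and $\hat b$ decreases rapidly, it follows that

$$\int|\hat b(\xi-\omega)|dF(\omega)\le C(1+|\xi|)^{-2s}.$$

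For any $a\in L^2(F)$, the Cauchy–Schwarz inequality now gives

$$|\widehat{bg_a}(\xi)|^2\le C(1+|\xi|)^{-2s}\int|\hat b(\xi-\omega)|\,|a(\omega)|^2dF(\omega).$$

Multiplying by $(1+|\xi|)^{2s}$ and integrating, we obtain

$$\|g_a\|_{H^s(D_1)}\le C\|a\|_F. \tag{4.3}$$

We use the following consequence of the fractional Bramble–Hilbert lemma (Dupont and Scott (1980)) and Sobolev's embedding theorem. If $1<s<2$, $S$ is a square of side $\ell$ and $g\in H^s(S)$, then some affine function $g_S$ satisfies

$$\sup_S|g-g_S|^2\le C\ell^{2s-2}\int_S\int_S\frac{|\nabla g(x)-\nabla g(x')|^2}{|x-x'|^{2s}}dx\,dx'. \tag{4.4}$$

Fix $0<\delta<(s-1)/(4s)$, so that $\delta<1/12$. Since $R\ge n^{-1/4}$, we can partition $D_R$ into equal squares $S$ of side $\ell\asymp n^{2\delta-1/2}$. Our choice of $\delta$ gives $n\ell^{2s}\to0$. Take $g=g_a$, and let $\bar g$ equal $g_S$ on each $S$. By (4.1), both measures give each $S$ mass at most $Cn\ell^2$. Hence (4.3) and (4.4) yield

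$$\int(g-\bar g)^2d(\nu_n+\bar\nu_n)\le Cn\ell^{2s}\|a\|_F^2=o(1)\|a\|_F^2. \tag{4.5}$$

Next divide each $S$ into equal squares of side between $n^{\delta-1/2}$ and $2n^{\delta-1/2}$. Because $g_S$ is affine, the oscillation of $g_S^2$ on each of these is at most $Cn^{-\delta}$ times its average over $S$. So (4.1) gives

$$\int\bar g^2d\nu_n=\{1+o(1)\}\int\bar g^2d\bar\nu_n.$$

Together with (4.5) and the triangle inequality, this shows that

$$\|a\|_F^2+\int g_a^2d\nu_n=\{1+o(1)\}\left(\|a\|_F^2+\int g_a^2d\bar\nu_n\right),$$

uniformly in $a$ and $R$. Now (4.2) follows from (3.2).

Since $p$ is bounded above and below, $V(\bar\nu_n)\asymp V(n,R)$. Parts (b) and (c) therefore follow from Propositions 3.1 and 3.2.

For sufficiency in (a), we may assume $R_n\ge n^{-1/(\alpha+2)}$, since enlarging the window decreases the variance and $n^{-1/(\alpha+2)}=o(R_*(n))$. Put $t_n=n\theta_0^{-1}\sup_{D_{R_n}}p$. Then $t_n\sim np_0/\theta_0$ and $V(\bar\nu_n)\ge V(t_n,R_n)$, so Proposition 3.1(a) applies.

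For necessity, suppose $R_n\ge AR_*(n)$ along a subsequence, where $A>0$. For $L\ge1$, the function $L^{-\alpha}K^{(1)}(Lx)$ belongs to $\mathcal K_\epsilon$, because $L^{-\alpha}G(Lx)-G(x)$ is a polynomial. By a change of variables in (3.1), its continuous kriging variance at $(t,R)$ is $L^{-\alpha}V(tL^{-\alpha-2},LR)$, where $V$ refers to $K^{(1)}$. Take $t=n$ and $R=AR_*(n)$. For large $n$, Proposition 3.2(a) and (2.3) bound this variance by

$$Cn^{-\alpha/(\alpha+2)}(L^\kappa A)^{-\gamma_1},$$

with $C$ independent of $L$. By (4.2), the lower limit in (a) is at most $C(L^\kappa A)^{-\gamma_1}$, which tends to zero as $L\to\infty$. □

The lower bounds were proved with the mean known. They therefore hold also for ordinary and universal kriging. If the process and errors are jointly Gaussian, they hold for nonlinear predictors as well.

The restriction $\alpha\ge2$ was used only for (4.2). Suppose instead that $\alpha\ge1$ and that the sites are an independent sample from $p$, drawn independently of the process and errors. Then

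$$V(\bar\nu_n)\le E\sigma_n^2(R)\le\{1+K(0)/\theta_0\}V(\bar\nu_n).$$

The first inequality follows by taking expectations in the first expression in (3.2). The second follows from the predictor $n^{-1}\sum w(x_j)y(x_j)/p(x_j)$, whose mean square error, averaged over the sites, is at most

$$\int|1-\hat w|^2dF+n^{-1}\{K(0)+\theta_0\}\int w^2/p.$$

Thus Proposition 4.1 holds for $E\sigma_n^2$ whenever $\alpha\ge1$. This includes the principal term of the exponential covariance function.

## 5. The thin plate case

For $\alpha=2$,

$$R_*(n)=n^{-3/(12+4\epsilon)},\qquad\gamma_2=\frac{3+\epsilon}{3+2\epsilon},\qquad\gamma_1=\frac{6+2\epsilon}{9+4\epsilon}.$$

Table 1 lists some values. The third column is the order of the number of sites in the critical window.

Table 1. The critical window and the smallest possible order of the kriging variance. The first and last rows give limiting exponents.

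| $\epsilon$ | Critical radius | Sites in window | Smallest variance | Smallest variance, isotropic |
|---|---|---|---|---|
| $\to0$ | $n^{-1/4}$ | $n^{1/2}$ | $n^{-1}$ | $n^{-2/3}$ |
| $1$ | $n^{-3/16}$ | $n^{5/8}$ | $n^{-4/5}$ | $n^{-8/13}$ |
| $2$ | $n^{-3/20}$ | $n^{7/10}$ | $n^{-5/7}$ | $n^{-10/17}$ |
| $3$ | $n^{-1/8}$ | $n^{3/4}$ | $n^{-2/3}$ | $n^{-4/7}$ |
| $\to\infty$ | $1$ | $n$ | $n^{-1/2}$ | $n^{-1/2}$ |

For a concrete case, take a square grid, which satisfies both (4.1) and the design conditions of Stein (1991). With $\epsilon=1$, (3.7) becomes

$$K(x)=16\theta_1\sum_{k=1}^\infty k^{-9}J_0(k^4|x|).$$

This function satisfies (1.1), so by Stein's result the Kelvin kernel predictor has asymptotic mean square error (1.2). No linear predictor based on the nearest $o(n^{5/8})$ observations does asymptotically better. Yet kriging with all the observations has variance of exact order $n^{-8/13}$, so the efficiency of the kernel predictor is of order $n^{-3/26}$.

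More generally, on such a grid and for any $\eta>0$, Proposition 4.1(c) gives a covariance function satisfying (1.1) for some $\epsilon>0$, and real analytic away from the origin, under which this efficiency is $O(n^{-1/2+\eta})$. It gives an isotropic one under which the efficiency is $O(n^{-1/6+\eta})$. By Proposition 4.1(b), neither statement holds with $\eta=0$.

We have not determined the best constants in Proposition 4.1(b), or whether part (c) extends to $\epsilon\ge2$. The construction (3.8) uses complex powers and is specific to the plane.

## Appendix

We prove the assertions about $K^{(q)}$ and $\tilde K^{(q)}$ that were deferred in Proposition 3.2. Call a function *admissible* if it equals a polynomial plus $O(|x|^{\alpha+\epsilon})$ as $x\to0$. Put

$$K_j(x)=\int e^{i\omega\cdot x}dF_j,\qquad G_j(x)=\int e^{i\omega\cdot x}\chi(2^{-j}|\omega|)f_0(\omega)d\omega,\qquad E_j=K_j-G_j.$$

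Then $G_j(x)=2^{-j\alpha}G_0(2^jx)$, where $G_0$ is a Schwartz function. The Fourier transform of $\sum_{j\ge0}G_j-G$ has compact support, so this difference is smooth and hence admissible. To prove $K^{(q)}\in\mathcal K_\epsilon$, it therefore suffices to show that $\sum E_j$ is admissible.

*Poisson summation.* Fix $j$, and write $\lambda=2^j$, $N=\lambda^\kappa$, $\Delta=\lambda^{1-\kappa}$ and $X=\Delta x$. Define $A\in C_c^\infty(\mathbb R^q)$ by

$$A(u)=\begin{cases}2\pi c_0\beta\,\chi(u^\beta)u^{-1-\alpha\beta},&q=1,\ u>0,\\ c_0\beta^2\zeta(\beta\arg u)\chi(|u|^\beta)|u|^{-2-\alpha\beta},&q=2,\ u\neq0,\end{cases}$$

and $A(u)=0$ otherwise. In both cases regard $u^\beta$ as a point of $\mathbb C=\mathbb R^2$, and put

$$I_m(X)=\int A(u)\exp\{iN(X\cdot u^\beta-2\pi m\cdot u)\}du,\qquad m\in\mathbb Z^q.$$

For $q=2$, let $\bar I_m(X)=\sum_{l=0}^3I_m(Q^lX)$. For $q=1$, let $\bar I_m(X)$ be the average of $I_m$ over all rotations of $X$. Substituting $k=Nu$ in (3.7) or (3.8) and applying Poisson's formula gives

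$$K_j(x)=\lambda^{-\alpha}\sum_m\bar I_m(X).$$

The term $m=0$ equals $G_j(x)$. For $q=1$ this follows from the substitution $|\omega|=\lambda u^\beta$. For $q=2$ it follows from the substitution $\omega=\lambda u^\beta$, with Jacobian $\lambda^2\beta^2|u|^{2\beta-2}$, and the partition property of $\zeta$. Therefore

$$E_j(x)=\lambda^{-\alpha}\sum_{m\ne0}\bar I_m(X). \tag{A.1}$$

*Terms without a stationary point.* Choose $\delta_0>0$ so that $|\nabla_u(X\cdot u^\beta)|\le|X|/\delta_0$ on the support of $A$. Suppose $m\ne0$ and $|m|\ge|X|/\delta_0$. The phase in $I_m$, divided by $N|m|$, then has bounded derivatives and a gradient of length at least $2\pi-1$. Repeated integration by parts gives, for every $M$,

$$|\bar I_m(X)|\le C_M(N|m|)^{-M}. \tag{A.2}$$

Each differentiation in $x$ only multiplies the amplitude by $\lambda$ times a smooth function. Since $N=\lambda^\kappa$, it follows that for all $l$ and $M$,

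$$|\nabla^lE_j(x)|\le C_{l,M}\lambda^{-M}\qquad\text{when }\Delta|x|\le\delta_0. \tag{A.3}$$

*The remaining terms.* We use a standard estimate. If $\Phi$ is smooth and real, with nonsingular Hessian on the support of $A$, then

$$\left|\int A(u)e^{i\{s\Phi(u)-\xi\cdot u\}}du\right|\le Cs^{-q/2}\qquad(s>0,\ \xi\in\mathbb R^q). \tag{A.4}$$

We recall its proof in order to make the uniformity clear. After a partition of unity, $|\nabla\Phi(u+v)-\nabla\Phi(u)|\ge c|v|$ whenever $u$ and $u+v$ lie in the support. The squared modulus of the integral is at most

$$\int\left|\int A(u+v)\overline{A(u)}e^{is\{\Phi(u+v)-\Phi(u)\}}du\right|dv.$$

Integration by parts bounds the inner integral by $C(1+s|v|)^{-q-1}$, which gives (A.4). The constant depends only on the support, on bounds for finitely many derivatives of $A$ and $\Phi$ near it, and on a lower bound for the absolute Hessian determinant.

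We claim that

$$|\bar I_m(X)|\le C(N|X|)^{-1}\qquad\text{for all $m$, when }|X|>\delta_0. \tag{A.5}$$

For $q=2$ and a unit vector $e$, the function $e\cdot u^\beta$ is the real part of the holomorphic function $\bar eu^\beta$. Its Hessian determinant is $-\beta^2(\beta-1)^2|u|^{2\beta-4}$, whatever the direction $e$. So (A.4) gives (A.5). This is the reason for using complex powers in (3.8).

For $q=1$,

$$\bar I_m(X)=\int A(u)J_0(N|X|u^\beta)e^{-2\pi iNmu}du.$$

Hankel's integral representation (Watson (1944), Section 7.2) gives

$$J_0(s)=s^{-1/2}\{A_+(s)e^{is}+A_-(s)e^{-is}\},\qquad|A_\pm^{(l)}(s)|\le C_ls^{-l}\quad(s\ge\delta_0/2).$$

This supplies one factor $(N|X|)^{-1/2}$ and leaves amplitudes with uniformly bounded derivatives. Applying (A.4) with $\Phi(u)=\pm u^\beta$ supplies the other factor. This proves (A.5).

When $|X|>\delta_0$, there are at most $C|X|^2$ indices with $|m|<|X|/\delta_0$. Use (A.5) for these and (A.2) for the rest. By (2.2), $\lambda^{-\alpha}N^{-1}=\Delta^{-\alpha-\epsilon}$, so

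$$|E_j(x)|\le C\lambda^{-\alpha}N^{-1}|X|=C\Delta^{1-\alpha-\epsilon}|x|\qquad\text{when }\Delta|x|>\delta_0. \tag{A.6}$$

*Summation over $j$.* Fix an integer $L>\alpha+\epsilon$, and let $P_j$ be the Taylor polynomial of $E_j$ at zero of degree $L$. By (A.3), its coefficients are $O(2^{-jM})$ for every $M$, so $\sum P_j$ is a polynomial. Let $|x|\le1$, and write $\Delta_j=2^{j(1-\kappa)}$. If $\Delta_j|x|\le\delta_0$, then (A.3) gives

$$|E_j(x)-P_j(x)|\le C2^{-j}|x|^{L+1}.$$

Otherwise $|P_j(x)|\le C\Delta_j^{-\alpha-\epsilon}$, and (A.6) gives

$$|E_j(x)-P_j(x)|\le C\Delta_j^{1-\alpha-\epsilon}|x|.$$

Since $\alpha+\epsilon>1$, the latter bounds form a convergent geometric series with sum $O(|x|^{\alpha+\epsilon})$. Thus $\sum E_j$ is admissible, and $K^{(q)}\in\mathcal K_\epsilon$.

*The smoothed examples.* Let $\tau_j$ be the characteristic function of $\varphi_j$. Then

$$\tilde K^{(q)}=\sum K_j\tau_j=\sum G_j+\sum E_j\tau_j+\sum G_j(\tau_j-1).$$

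We have $|\tau_j|\le1$, $\tau_j(0)=1$, $\nabla\tau_j(0)=0$ and $|\nabla^l\tau_j|\le C_l(j+1)^l$. So $E_j\tau_j$ also satisfies (A.3) and (A.6), and $\sum E_j\tau_j$ is admissible by the preceding argument.

For the last sum, the function $u\mapsto\tau_j(2^{-j}u)-1$ and each of its derivatives are bounded by $C(j+1)^24^{-j}(1+|u|)^2$. Since $G_0$ is a Schwartz function, $H_j=G_j(\tau_j-1)$ satisfies

$$|\nabla^lH_j|\le C_l(j+1)^22^{j(l-\alpha-2)}\le C_l2^{j(l-s)}.$$

Here $s$ is a fixed noninteger with $\alpha+\epsilon<s<\alpha+2$, which exists because $\epsilon<2$. Let $k$ be the integer part of $s$. The Taylor polynomials of the $H_j$ of degree $k$ are summable, and the remainders are at most

$$C2^{-js}\min\{(2^j|x|)^{k+1},(2^j|x|)^k\}.$$

These bounds sum to $O(|x|^s)$. Hence $\sum H_j$ is admissible, and $\tilde K^{(q)}\in\mathcal K_\epsilon$.

*Analyticity.* The Gaussian factor in $\varphi_j$ corresponds to smoothing with variance inversely proportional to the frequency, a device from analytic microlocal analysis (Sjöstrand (1982)). Explicitly,

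$$\tau_j(x)=\frac{2^j}{2\pi Z_j}\int\tau\{(j+1)u\}\exp\{-2^{j-1}(x-u)\cdot(x-u)\}du.$$

Both $\tau_j$ and $K_j$ extend to entire functions on $\mathbb C^2$. Let $0<\delta\le1$, and let $x,\xi\in\mathbb R^2$ satisfy $|x|>2\delta$ and $|\xi|<\delta^2/8$. If $j+1\ge1/\delta$, then $|x-u|\ge\delta$ on the support of the integrand, so

$$|\tau_j(x+i\xi)|\le C2^j\exp(-3\cdot2^j\delta^2/8).$$

Since $F_j$ is supported in $|\omega|\le2^{j+1}$,

$$|K_j(x+i\xi)|\le C\exp(2^j\delta^2/4).$$

The series $\sum K_j\tau_j$ therefore converges uniformly on this open subset of $\mathbb C^2$. As $\delta$ is arbitrary, $\tilde K^{(q)}$ is real analytic on $\mathbb R^2\setminus\{0\}$. □

## REFERENCES

Duistermaat, J. J. (1991). Selfsimilarity of "Riemann's nondifferentiable function", *Nieuw Arch. Wisk.* (4), **9**, 303–337.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces, *Math. Comp.*, **34**, 441–463.

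Gel'fand, I. M. and Shilov, G. E. (1964). *Generalized Functions, Vol. 1*, Academic Press, New York.

Gorbachev, D. V. and Tikhonov, S. Yu. (2016). Wiener's problem for positive definite functions, arXiv:1604.01302.

Ingham, A. E. (1936). Some trigonometrical inequalities with applications to the theory of series, *Math. Z.*, **41**, 367–379.

Kirchner, K. and Bolin, D. (2022). Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces, *Ann. Statist.*, **50**, 1038–1065.

Kleiber, W. and Nychka, D. W. (2015). Equivalent kriging, *Spatial Statistics*, **12**, 31–49.

Matheron, G. (1973). The intrinsic random functions and their applications, *Adv. in Appl. Probab.*, **5**, 439–468.

Shapiro, H. S. (1975). Majorant problems for Fourier coefficients, *Quart. J. Math. Oxford Ser.* (2), **26**, 9–18.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method, *Ann. Statist.*, **12**, 898–916.

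Sjöstrand, J. (1982). Singularités analytiques microlocales, *Astérisque*, **95**, 1–166.

Smith, A. (1972). The differentiability of Riemann's functions, *Proc. Amer. Math. Soc.*, **34**, 463–468.

Stein, M. L. (1991). A kernel approximation to the kriging predictor of a spatial process, *Ann. Inst. Statist. Math.*, **43**, 61–75.

Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*, Springer, New York.

Stein, M. L. (2002). The screening effect in kriging, *Ann. Statist.*, **30**, 298–323.

Stein, M. L. (2011). When does the screening effect hold?, *Ann. Statist.*, **39**, 2795–2819.

Stein, M. L. and Handcock, M. S. (1989). Some asymptotic properties of kriging when the covariance function is misspecified, *Math. Geol.*, **21**, 171–190.

Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models, *J. Roy. Statist. Soc. Ser. B*, **83**, 1044–1070.

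Utreras, F. I. (1988). Convergence rates for multivariate smoothing spline functions, *J. Approx. Theory*, **52**, 1–27.

Wang, W. and Jing, B.-Y. (2022). Gaussian process regression: optimality, robustness, and relationship with kernel ridge regression, arXiv:2104.09778.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, Cambridge.
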